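\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xe}{\mathbf{x}_{\rm est}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cab}{\mathcal{C}_{a,b}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\title{Optimal Near-field Ptychographic Phase Retrieval for Prescribed Point Spread Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Near-Field Ptychography (NFP), a sample is multiplied by shifts of a mask and convolved with a Point Spread Function (PSF), and only intensities are recorded. Iwen, Perlmutter, and Roach proved that these data can be robustly inverted for one specially chosen PSF. For a sample of length $d$ and a mask of length $\delta$, their bound amplifies noise by a factor of order $d\sqrt\delta$.

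We construct a single explicit mask which works for all PSFs that are concentrated on about $\sqrt\delta$ pixels. For each such PSF, our error bound is optimal up to a constant among all masks and all algorithms, on samples of bounded dynamic range. When the PSF may also be chosen, we lower the factor $d\sqrt\delta$ to $d/\delta^2$ with the same samples and normalization, and prove that this is optimal. Finally, for ideal low-pass PSFs we construct a global mask whose error bound is independent of $d$, which is again optimal.
\end{abstract}

\section{Introduction}

In the \textit{phase retrieval problem}, one seeks a vector $\x\in\mathbb C^d$ given only the magnitudes of some linear measurements. Ptychography generates such data by moving a known mask $\m\in\mathbb C^d$ across the sample. In Near-Field Ptychography (NFP) \cite{Stockmar,Zhang}, propagation to the detector is a convolution with a Point Spread Function (PSF) $\p\in\mathbb C^d$. One therefore observes
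\begin{equation}\label{eq:nfp}
Y_{k,\ell}=|(\p*(S_k\m\circ\x))_\ell|^2+N_{k,\ell},\qquad (k,\ell)\in\mathcal S\subseteq[d]_0\times[d]_0 .
\end{equation}
Here $[d]_0=\{0,\dots,d-1\}$, $(S_k\m)_n=m_{n+k}$, $\circ$ is the entrywise product, and $\N$ is arbitrary noise. Indices are taken modulo $d$, and an index that is used as a number is represented in $(-d/2,d/2]$. Errors are measured by $\dist(\x,\x')=\min_\phi\|\x-e^{\mathrm i\phi}\x'\|_2$.

Most of the theory concerns far-field ptychography, where the convolution is replaced by a Fourier transform \cite{IVW,IPSV,PMVI,PS}. To our knowledge, the best guarantee for \eqref{eq:nfp} is that of Iwen, Perlmutter, and Roach \cite[Theorem 1]{IPR}. Assuming that $2\delta-1$ divides $d$ and that $\mathcal S=[d]_0\times[2\delta-1]_0$, they construct a chirp $\p$ and a mask $\m$ with
\begin{equation}\label{eq:norm}
\supp(\m)\subseteq[\delta]_0,\qquad \|\m\|_\infty\le(2\delta-1)^{-1/4},\qquad\|\p\|_\infty\le1,
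\end{equation}
and give the bound
\begin{equation}\label{eq:old}
\dist(\xe,\x)\le C\Big(\|\x\|_\infty\frac{d\sqrt\delta\sqrt{\|\xe\|_\infty^2+\|\xe\|_\infty^3}}{\min_n|(\xe)_n|^2}\|\N\|_F+\sqrt{d\delta\|\N\|_F}\Big).
\end{equation}
Their method extends to other pairs whose lifted linear system is well conditioned, but they establish this property for one pair only. In an experiment, however, the PSF is dictated by the optics. They also leave open the case of global masks, for which their main example is an ideal low-pass PSF.

\subsection{Results, Contributions, and Contents}

As in \cite{IMP}, we consider samples in $\Cab=\{\x: a\le|x_n|\le b\text{ for all }n\}$, where $0<a\le b$. Every nonvanishing sample lies in such a set. For nonnegative weights $w=(w_j)_{j\in\mathbb Z_d}$ and a PSF $\p$, define
\[
\tau(w)=\min_{1\le\omega<d}\sum_jw_j|1-e^{2\pi\mathrm ij\omega/d}|^2,\qquad \rho_j=\sum_t|p_t|^2|p_{t-j}|^2 .
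\]
The number $\tau(\rho)$ is positive unless $\p$ is supported in a coset of a proper subgroup of $\mathbb Z_d$. Our first theorem shows that it governs the stability of NFP. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Prescribed PSFs]\label{thm:any}
Let $400\le\delta\le d$. There are an explicit mask with $\supp(\m)\subseteq[\delta]_0$ and $\|\m\|_\infty\le1$, and a set $\mathcal S$ with $|\mathcal S|\le d\delta$, both depending only on $d$ and $\delta$, with the following property. Let $\p$ be any PSF with $\tau(\rho)>0$ and
\begin{equation}\label{eq:tail}
\frac{b^2}{a^2}\,\|\p\|_1\Big(\sum_{|t|>\sqrt\delta/14}t^2|p_t|^2\Big)^{1/2}\le10^{-4}\sqrt{\rho_1}.
\end{equation}
Then for all $\x\in\Cab$, all $\N$, and any tolerance $\varepsilon>0$, Algorithm~\ref{alg:tail} returns $\xe$ with
\[
\dist(\xe,\x)\le C\,\frac b{a^2}\,\frac{\|\N\|_F+\varepsilon}{\sqrt{\delta\,\tau(\rho)}} .
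\]
If $p_t=0$ for $|t|>\sqrt\delta/14$, then Algorithm~\ref{alg:basic} achieves this with $\varepsilon=0$ for every nonvanishing $\x$, without knowing $a$ or $b$.
\end{theorem}

No periodicity or divisibility is assumed. Condition \eqref{eq:tail} holds for all large $\delta$, uniformly in $d\ge\delta$, if $\p$ is cut from a fixed sequence that has $\sum t^2|p_t|^2<\infty$ and two adjacent nonzero entries. The same is true of the Fresnel propagator at any fixed nonzero distance. Indeed, its transfer function $e^{-\mathrm i\beta\theta^2}$, $|\theta|\le1/2$, has Fourier coefficients asymptotic to a nonzero multiple of $(-1)^t/t^2$.

Our second theorem returns to the exact setting of \cite{IPR}.

\begin{theorem}[An Optimal PSF and Mask Pair]\label{thm:pair}
Let $\delta\ge2$, let $2\delta-1$ divide $d$, and let $\mathcal S=[d]_0\times[2\delta-1]_0$. There are an explicit $(2\delta-1)$-periodic PSF and an explicit mask satisfying \eqref{eq:norm} such that, for all $\x\in\Cab$ and all $\N$, Algorithm~\ref{alg:basic} returns $\xe$ with
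\[
\dist(\xe,\x)\le C\Big(\frac b{a^2}\,\frac d{\delta^2}+\frac1a\Big)\|\N\|_F .
\]
The algorithm uses neither $a$ nor $b$. The term $1/a$ is redundant if $\delta^2\le d$. If $b$ is known, a different magnitude step removes it for every $\delta$.
\end{theorem}

When the entries of $\x$ and $\xe$ have magnitudes of order one, this improves the leading term of \eqref{eq:old} by a factor $\delta^{5/2}$. It also eliminates the term in $\sqrt{\|\N\|_F}$.

An ideal low-pass PSF decays only like $1/|t|$, so it requires a separate construction.

\begin{theorem}[Ideal Low-Pass PSFs]\label{thm:low}
Let $d=qL$, and let the discrete Fourier transform of $\p$ be the indicator of $\gamma$ consecutive frequencies, where $2L\le\gamma\le d/2$ and $L\nmid2\gamma$. Let $\mathcal S=[d]_0\times[d]_0$. There is an explicit mask with $\|\m\|_\infty=1$ and support $\{n:n\equiv0,1\bmod q\}$ such that, for all $\x\in\Cab$ and all $\N$, Algorithm~\ref{alg:basic} returns $\xe$ with
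\[
\dist(\xe,\x)\le C_q\,\frac b{a^2}\,\|\N\|_F ,
\]
where $C_q$ depends only on $q$.
\end{theorem}

The choice $q=6$ covers the filters with $\gamma=d/3+1$ that are studied numerically in \cite[Section 6.2]{IPR}, for every $d\ge18$ divisible by $6$.

All three bounds are sharp. We say that a set of measurements \textit{admits the constant} $\Lambda$ if some decoder, efficient or not, achieves $\dist(\xe,\x)\le\Lambda\|\N\|_F$ for all $\x\in\Cab$ and all $\N$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Suppose that $D$ measurements of the form $|(\p*(\m^{(i)}\circ\x))_{\ell_i}|^2$, with arbitrary pixels $\ell_i$ and arbitrary masks $\|\m^{(i)}\|_\infty\le1$, admit the constant $\Lambda$.
\begin{enumerate}
\item For every PSF, $\Lambda\ge a^{-1}\sqrt{d/(D\tau(\rho))}$. In particular, $\Lambda\ge1/(\sqrt2a)$ for the PSFs of Theorem~\ref{thm:low} when $D\le d^2$.
\item If $\p$ is as in Theorem~\ref{thm:any} and the minimum defining $\tau(\rho)$ occurs at $\omega=1$, then $\Lambda\ge c\,ba^{-2}\sqrt{d/(D\tau(\rho))}$.
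\item If the $\m^{(i)}$ are shifts of $\m$, \eqref{eq:norm} holds, $D\le d(2\delta-1)$, and $\delta\le d/16$, then $\Lambda\ge c\,ba^{-2}d/\delta^2$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:any}, and Theorem~\ref{thm:low} for fixed $q$, are optimal whenever $b/a$ is bounded. In the situations of parts 2 and 3, the dependence on $a$ and $b$ is optimal as well.

Our algorithms follow the pattern of \cite{IVW,IPSV,IPR}: solve a lifted linear problem, then synchronize phases. We treat the linear problem by Fourier transforms, as in Wigner distribution deconvolution \cite{PMVI}. The main difference is that we bound the lifted operator from below one diagonal at a time, and do not ask it to be invertible. Of the factor $\delta^{5/2}$ gained in Theorem~\ref{thm:pair}, a factor $\delta$ comes from a sharp spectral gap estimate of the kind found in \cite{IPSV}. The rest comes from the new PSF and mask. Far-field bounds that are linear in the noise but quadratic in $d$ appear in \cite{PS}. Lower bounds for local masks were proved in \cite{IMP}, for other choices of metric and data, and that paper asks for matching algorithms.

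Section~\ref{sec:prelim} sets up the basic algorithm, and Section~\ref{sec:mask} constructs the local mask. Theorems~\ref{thm:any} and~\ref{thm:pair} are proved in Section~\ref{sec:error}, Theorem~\ref{thm:low} in Section~\ref{sec:low}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Two estimates for exponential sums are deferred to Appendix~\ref{sec:app}.

\section{Preliminaries: Lifting One Diagonal at a Time}\label{sec:prelim}

\begin{table}[H]
\centering
\caption{Notation}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol}&\textbf{Definition}&\textbf{Notes}\\
\midrule
$\e(\theta)$&$e^{2\pi\mathrm i\theta}$&\\
$\sgn z$&$z/|z|$, with $\sgn0=1$&Applied entrywise\\
$\widehat f(\theta)$, $\widehat f[\omega]$&$\sum_tf_t\,\e(-t\theta)$, \ $\widehat f(\omega/d)$&Fourier transform\\
$X_j(n)$, $M_j(n)$&$x_{n+j}\overline{x_n}$, \ $m_{n+j}\overline{m_n}$&Diagonals of $\x\x^*$, $\m\m^*$\\
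$P_j(t)$&$p_{t-j}\overline{p_t}$&$\|P_j\|_2^2=\rho_j$\\
\bottomrule
\end{tabular}
\end{table}

Put $s=k+\ell$ and $y(s,\ell)=Y_{s-\ell,\ell}$. We use the measurements for which $s$ lies in a set $I$ and $\ell$ is arbitrary. Without noise, $y(s,\ell)=|\sum_tp_tm_{s-t}x_{\ell-t}|^2$. Expanding the square gives $y=\A X$, where
\begin{equation}\label{eq:lift}
(\A H)(s,\ell)=\sum_{j,t}P_j(t)M_j(s-t)H_j(\ell-t),\qquad(s,\ell)\in I\times[d]_0 .
\end{equation}
The operator $\A$ acts on arbitrary families $H=(H_j)_{j\in\mathbb Z_d}$ of vectors in $\mathbb C^d$. We call nonnegative numbers $w_j$ \textit{lower weights} for $\A$ if
\begin{equation}\label{eq:weights}
\sum_jw_j\|H_j\|_2^2\le\|\A H\|_F^2\qquad\text{for all }H.
\end{equation}

\begin{algorithm}[H]
\caption{Weighted Lifting and Synchronization}\label{alg:basic}
\begin{algorithmic}
\Require Data $y$, the operator $\A$, and lower weights $w$.
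\Ensure An estimate $\xe$ of $\x$.
\State 1) Find a minimizer $Z$ of $\|\A Z-y\|_F$.
\State 2) Find a lowest eigenvector $\mathbf z$, with $\|\mathbf z\|_2^2=d$, of the Hermitian form
\[
\mathcal E(\mathbf z)=\sum_{j\ne0}w_j\sum_n|z_{n+j}-\sgn(Z_j(n))z_n|^2 .
\]
\State 3) Set $r_n=|Z_0(n)|^{1/2}$ and return $\xe=\mathbf r\circ\sgn\mathbf z$.
\end{algorithmic}
\end{algorithm}

\subsection{Angular Synchronization}

Step 2 is a weighted version of Singer's eigenvector method \cite{Singer}. Filbir, Krahmer, and Melnyk \cite{FKM} bound its error with an extra factor $(2+2\|\mathbf z\|_\infty^2)^{1/2}$, which a priori is only $O(\sqrt d)$. We follow their argument, and remove this factor by truncating $\mathbf z$ in the analysis.

\begin{lemma}\label{lem:sync}
If $\tau(w)>0$ and $\mathbf u$ has unimodular entries, then
\[
\dist(\sgn\mathbf z,\mathbf u)\le5\sqrt{\mathcal E(\mathbf u)/\tau(w)}.
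\]
\end{lemma}

\begin{proof}
Write $\eta^2=\mathcal E(\mathbf u)/\tau(w)$, and let $\langle\mathbf f\rangle$ denote the mean of $\mathbf f$. Parseval's identity gives
\begin{equation}\label{eq:poincare}
\tau(w)\|\mathbf f-\langle\mathbf f\rangle\|_2^2\le\sum_jw_j\|S_j\mathbf f-\mathbf f\|_2^2 .
\end{equation}
For $\mathbf f=|\mathbf z|$, the right side is at most $\mathcal E(\mathbf z)\le\mathcal E(\mathbf u)$. With $\nu=\langle|\mathbf z|\rangle\in[0,1]$, it follows that
\[
\||\mathbf z|-1\|_2^2=2d(1-\nu)\le2d(1-\nu^2)=2\||\mathbf z|-\nu\|_2^2\le2\eta^2 .
\]
Let $z'_n=z_n/\max(1,|z_n|)$. Then $\|\sgn\mathbf z-\mathbf z'\|_2\le\sqrt2\eta$. Projection onto the unit disc is $1$-Lipschitz and commutes with rotations, so $\mathcal E(\mathbf z')\le\mathcal E(\mathbf z)$. For $\mathbf f=\mathbf z'\circ\overline{\mathbf u}$, the bound $|z_n'|\le1$ gives
\[
|f_{n+j}-f_n|\le|z'_{n+j}-\sgn(Z_j(n))z'_n|+|u_{n+j}-\sgn(Z_j(n))u_n| .
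\]
By \eqref{eq:poincare}, $\|\mathbf z'-\langle\mathbf f\rangle\mathbf u\|_2\le2\eta$. Finally, for $\mathbf v=\sgn\mathbf z$,
\[
\dist(\mathbf v,\mathbf u)^2=2d-2|\mathbf u^*\mathbf v|\le2\Big(d-\frac{|\mathbf u^*\mathbf v|^2}d\Big)=2\min_{\lambda\in\mathbb C}\|\mathbf v-\lambda\mathbf u\|_2^2 .
\]
The right side is at most $2(2+\sqrt2)^2\eta^2\le25\eta^2$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\x\in\Cab$ and $y=\A X+E$, and suppose that $w_0,\tau(w)>0$. Then Algorithm~\ref{alg:basic} satisfies
\begin{gather}
\sum_jw_j\|Z_j-X_j\|_2^2\le\|E\|_F^2,\qquad \|\mathbf r-|\x|\|_2\le\frac{\|E\|_F}{a\sqrt{w_0}},\label{eq:ls}\\
\dist(\xe,\x)\le\frac{10b}{a^2}\frac{\|E\|_F}{\sqrt{\tau(w)}}+\|\mathbf r-|\x|\|_2 .\label{eq:total}
\end{gather}
Inequality \eqref{eq:total} also holds for any other choice of $\mathbf r$ in Step 3.
\end{lemma}

\begin{proof}
The array $\A(Z-X)$ is the orthogonal projection of $E$ onto the range of $\A$. Hence \eqref{eq:weights} gives the first inequality. Entrywise, we have
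\begin{equation}\label{eq:entry}
\big||Z_0|^{1/2}-|\x|\big|\le\frac{|Z_0-X_0|}a,\qquad|\sgn Z_j-\sgn X_j|\le\frac{2|Z_j-X_j|}{a^2}.
\end{equation}
This proves the rest of \eqref{eq:ls} and shows that $\mathcal E(\sgn\x)\le4\|E\|_F^2/a^4$. Now use Lemma~\ref{lem:sync} and $\dist(\xe,\x)\le b\dist(\sgn\mathbf z,\sgn\x)+\|\mathbf r-|\x|\|_2$.
\end{proof}

\section{One Mask for Many PSFs: Diagonalizing the Lifted Operator}\label{sec:mask}

Let $Q\ge5$ be prime, and let $\chi$ be the Legendre symbol modulo $Q$. Let $R\ge1$ be an integer such that $J=4R+1$ is coprime to $Q$. Put $K=QJ$ and assume $4K\le d$. Define
\begin{equation}\label{eq:mask}
g_n=\frac{8+\chi(n)}9\,\e\Big(\frac{n^3}Q\Big),\qquad\mu_n=g_n\,\e\Big(\frac{n^2}J\Big),\qquad m_n=\phi_n\mu_n\quad(0\le n<d),
\end{equation}
where $\phi=K^{-1}\mathbf 1_{[K]_0}*\mathbf 1_{[3K]_0}$. The trapezoid $\phi$ takes values in $[0,1]$, vanishes outside $[4K]_0$, and equals $1$ on $[K,3K-1]$. We sample $s\in I=K+R+[K]_0$.

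The quadratic chirp in \eqref{eq:mask} separates the diagonals of $\x\x^*$, as the chirp PSF does in \cite{IPR}. The factor $g$ makes $Q$ frequency-shifted copies of each diagonal, so that zeros of $\widehat{P_j}$ do no harm. It is a modification of Alltop's cubic sequence \cite{Alltop}, whose constant modulus would give only one copy of the main diagonal. Zhu and Wang \cite{ZW} repair this defect by adding a large spike. Our mask must be bounded, so we modulate by $\chi$ instead.

\begin{lemma}\label{lem:sums}
For all integers $j$ and $i$,
\[
\Big|\frac1Q\sum_{n\in[Q]_0}g_{n+j}\overline{g_n}\,\e(-in/Q)\Big|\ge\frac1{6\sqrt Q}.
\]
Moreover, $\|\m*\mathbf v\|_2\le9\sqrt K\|\mathbf v\|_2$ for all $\mathbf v\in\mathbb C^d$.
\end{lemma}

The proof is in Appendix~\ref{sec:app}. We can now read off lower weights.

\begin{lemma}\label{lem:diag}
If $p_t=0$ for $|t|>R$, then the following are lower weights for $\A$:
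\[
w_j=\frac K{36}\min_{\theta\in\mathbb R}\frac1Q\sum_{i\in[Q]_0}|\widehat{P_j}(\theta+i/Q)|^2 .
\]
If $Q\ge2R+1$, then $w_j=K\rho_j/36$.
\end{lemma}

\begin{proof}
If $P_j(t)\neq0$, then $|t|,|t-j|\le R$ and $|j|\le2R$. For $s\in I$, both $s-t$ and $s-t+j$ then lie where $\phi=1$. In \eqref{eq:lift} we may therefore replace $M_j(n)$ by
\[
\mu_{n+j}\overline{\mu_n}=\sum_{i\in[Q]_0}\alpha_{j,i}\,\e(\nu_{j,i}n),\qquad\nu_{j,i}=\frac{2j}J+\frac iQ .
\]
Lemma~\ref{lem:sums} gives $|\alpha_{j,i}|^2\ge1/(36Q)$, and we have
\[
(\A H)(s,\ell)=\sum_{|j|\le2R}\sum_{i\in[Q]_0}\e(\nu_{j,i}s)\,\alpha_{j,i}\sum_tP_j(t)\e(-\nu_{j,i}t)H_j(\ell-t).
\]
Since $J$ is odd and coprime to $Q$, the $\nu_{j,i}$ are distinct multiples of $1/K$ modulo $1$. Parseval's identity in $s$ and in $\ell$ yields
\begin{equation}\label{eq:svd}
\|\A H\|_F^2=\frac Kd\sum_{|j|\le 2R}\sum_{\omega\in[d]_0}|\widehat{H_j}[\omega]|^2\sum_{i\in[Q]_0}|\alpha_{j,i}|^2|\widehat{P_j}(\nu_{j,i}+\omega/d)|^2 .
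\end{equation}
This proves the first claim. If $Q\ge2R+1$, then $P_j$ is supported on $Q$ consecutive integers. The average defining $w_j$ then equals $\|P_j\|_2^2$ for every $\theta$.
\end{proof}

We next allow the PSF to have tails. Let $\p'$ be the restriction of $\p$ to $|t|\le R$, and let $\A'$ and $\rho'$ correspond to $\p'$. We will estimate the contribution of the tails and subtract it from the data. This does not require global phases, since relative phases of neighboring entries suffice.

For $\mathbf r\in[0,b]^d$ and a vector $\boldsymbol\sigma$ with unimodular entries, set
\[
v_\ell(t)=r_{\ell-t}\prod_{i=1}^{t}\overline{\sigma_{\ell-i}}\quad(t\ge0),\qquad v_\ell(t)=r_{\ell-t}\prod_{i=0}^{|t|-1}\sigma_{\ell+i}\quad(t<0).
\]
On $I\times[d]_0$, define $\T(\mathbf r,\boldsymbol\sigma)=|U+V|^2-|U|^2$, where
\[
U(s,\ell)=\sum_{|t|\le R}p_tm_{s-t}v_\ell(t),\qquad V(s,\ell)=\sum_{|t|>R}p_tm_{s-t}v_\ell(t).
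\]
For $\mathbf r=|\x|$ and $\boldsymbol\sigma=\sgn X_1$ we get $v_\ell(t)=x_{\ell-t}\overline{\sgn x_\ell}$. Consequently,
\begin{equation}\label{eq:split}
y=\A'X+\T(|\x|,\sgn X_1)+\N .
\end{equation}

\begin{algorithm}[H]
\caption{Recovery with Tail Correction}\label{alg:tail}
\begin{algorithmic}
\Require Data $y$, the PSF $\p$, the mask \eqref{eq:mask} with $Q=2R+1$, a bound $b\ge\|\x\|_\infty$, and $\varepsilon>0$.
\Ensure An estimate $\xe$ of $\x$.
\State 1) Set $y^{(0)}=y$. Choose the least integer $n_*\ge0$ with $2^{-n_*}\sqrt{dK}\,b^2\|\p\|_1^2\le\varepsilon$.
\State 2) For $n\in[n_*]_0$, find a minimizer $Z$ of $\|\A'Z-y^{(n)}\|_F$ and set
\[
y^{(n+1)}=y-\T\big(\min(b,|Z_0|^{1/2}),\,\sgn Z_1\big).
\]
\State 3) Apply Algorithm~\ref{alg:basic} to $y^{(n_*)}$, with $\A'$ and $w=K\rho'/36$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
By \eqref{eq:svd}, FFTs diagonalize the least squares problems, so each costs $O(dK\log d)$ operations. The same bound holds for evaluating $\T$, because only $|t|<3K$ contributes. What remains is one extreme eigenvector of a circularly banded matrix, as in \cite{IPR}.
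\end{remark}

\begin{remark}
Suppose that $K$ divides $d$ and $p_t=0$ for $|t|>R$. The nowhere vanishing global mask $\mu$ then produces the same data from the $K$ shifts $k\in[K]_0$. Thus $O(R^2)$ full-field images suffice, however large the sample is.
\end{remark}

\section{Error Analysis for Algorithms~\ref{alg:basic} and~\ref{alg:tail}}\label{sec:error}

Write $T^2=\sum_{|t|>R}t^2|p_t|^2$. We first show that the tail correction is Lipschitz, with a constant independent of $d$.

\begin{lemma}\label{lem:lip}
With $\Delta=\|\mathbf r-\tilde{\mathbf r}\|_2+b\|\boldsymbol\sigma-\tilde{\boldsymbol\sigma}\|_2$, we have
\[
\|\T(\mathbf r,\boldsymbol\sigma)-\T(\tilde{\mathbf r},\tilde{\boldsymbol\sigma})\|_F\le36\sqrt K\,b\|\p\|_1T\Delta .
\]
\end{lemma}

\begin{proof}
Telescoping the products gives, for each $t$,
\[
\Big(\sum_\ell|v_\ell(t)-\tilde v_\ell(t)|^2\Big)^{1/2}\le\max(1,|t|)\Delta .
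\]
Hence $\sum_\ell\max_s|U-\tilde U|^2\le R^2\|\p\|_1^2\Delta^2$. For fixed $\ell$, the function $V(\cdot,\ell)$ is a restriction of a convolution with $\m$. By Lemma~\ref{lem:sums},
\[
\max_\ell\sum_s|V(s,\ell)|^2\le81Kb^2T^2/R^2,\qquad\|V-\tilde V\|_F\le9\sqrt K\,T\Delta .
\]
Since $\T=2\operatorname{Re}(\overline UV)+|V|^2$ and $2|\tilde U|+|V|+|\tilde V|\le2b\|\p\|_1$, we have entrywise
\[
|\T-\tilde\T|\le2|U-\tilde U||V|+2b\|\p\|_1|V-\tilde V| .
\]
Each term on the right has Frobenius norm at most $18\sqrt K\,b\|\p\|_1T\Delta$.
\end{proof}

Next we show that discarding the tails costs little in the spectral gap.

\begin{lemma}\label{lem:gap}
If $(b/a)^2\|\p\|_1T\le10^{-4}\sqrt{\rho_1}$, then
\[
\rho_1\le2\rho_1',\qquad\sum_jj^2(\rho_j-\rho_j')\le(a/b)^4\rho_1',\qquad\tau(\rho)\le2\tau(\rho').
\]
\end{lemma}

\begin{proof}
The difference $\rho_j-\rho'_j$ is the sum of $|p_t|^2|p_{t'}|^2$ over pairs with $t-t'\equiv j$ and $\max(|t|,|t'|)>R$. For such pairs $j^2\le4\max(t^2,t'^2)$. Therefore
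\[
\sum_jj^2(\rho_j-\rho_j')\le8\|\p\|_2^2T^2\le10^{-7}(a/b)^4\rho_1 .
\]
The term $j=1$ gives the first claim, and the second follows. Since $|1-\e(j\theta)|\le|j||1-\e(\theta)|$, we obtain
\[
\sum_j(\rho_j-\rho'_j)|1-\e(j\theta)|^2\le\rho'_1|1-\e(\theta)|^2\le\sum_j\rho_j'|1-\e(j\theta)|^2,
\]
which gives the third.
\end{proof}

\begin{proof}[The Proof of Theorem~\ref{thm:any}]
Let $Q$ be the largest prime with $8Q^2\le\delta$. Then $Q\ge7$, and $Q^2\ge\delta/32$ by Bertrand's postulate. Put $R=(Q-1)/2$, so that $J=2Q-1$. We have $R\ge3Q/7\ge\sqrt\delta/14$ and $\delta/32\le K\le\delta/4$. Use the mask \eqref{eq:mask} and $\mathcal S=\{(k,\ell):k+\ell\in I\}$. By Lemma~\ref{lem:diag}, $w=K\rho'/36$ are lower weights for $\A'$. By \eqref{eq:tail}, Lemma~\ref{lem:gap} applies.

Let $E^{(n)}=y^{(n)}-\A'X$. If $T=0$, then $\T=0$ and $E^{(0)}=\N$, so no iteration is needed. Otherwise $\rho_1'>0$. Since $\rho_0'\ge\rho'_1$, inequality \eqref{eq:ls} shows that at step $n$,
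\[
\|Z_j-X_j\|_2\le6\|E^{(n)}\|_F/\sqrt{K\rho_1'}\qquad(j=0,1).
\]
Clipping at $b$ cannot increase the magnitude error. By \eqref{eq:entry}, the arguments of $\T$ in Step 2 therefore differ from $(|\x|,\sgn X_1)$ by
\[
\Delta\le\frac{18b}{a^2}\frac{\|E^{(n)}\|_F}{\sqrt{K\rho_1'}} .
\]
Now \eqref{eq:split}, Lemma~\ref{lem:lip}, and \eqref{eq:tail} give
\[
\|E^{(n+1)}\|_F\le\|\N\|_F+648\,\frac{b^2\|\p\|_1T}{a^2\sqrt{\rho_1'}}\|E^{(n)}\|_F\le\|\N\|_F+\tfrac12\|E^{(n)}\|_F .
\]
The entries of $\T$ have modulus at most $b^2\|\p\|_1^2$, so $\|E^{(0)}\|_F\le\|\N\|_F+\sqrt{dK}\,b^2\|\p\|_1^2$. Hence $\|E^{(n_*)}\|_F\le2\|\N\|_F+\varepsilon$.

We finish with Lemma~\ref{lem:basic}. Lemma~\ref{lem:gap} gives $\tau(w)\ge c\delta\tau(\rho)$. Taking $\omega=1$, and using $w_j\le w_0$ and $R^2\le d$, gives $\tau(w)\le Cw_0R^3/d^2\le Cw_0$. The magnitude term in \eqref{eq:total} is therefore at most a constant times the phase term, and the theorem follows.
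\end{proof}

For Theorem~\ref{thm:pair} we want $R$ comparable to $\delta$, which forces $Q$ to be bounded. The next lemma, also proved in Appendix~\ref{sec:app}, gives a PSF for which $Q=5$ is enough.

\begin{lemma}\label{lem:cubic}
Let $R$ be a sufficiently large multiple of $20$. Let $p_t=\e(t^3/(6R^2))$ for $|t|\le R$, and $p_t=0$ otherwise. Then for every real $\theta$,
\[
\frac15\sum_{i\in[5]_0}|\widehat{P_j}(\theta+i/5)|^2\ge\begin{cases}R/10,&R/4\le j\le R,\\1/2,&j=0.\end{cases}
\]
\end{lemma}

\begin{proof}[The Proof of Theorem~\ref{thm:pair}]
If $\delta$ is bounded by an absolute constant, use the pair from \cite{IPR}. On the diagonals $|j|<\delta$, its lifted operator has smallest singular value at least $c/\delta$ \cite[Theorem 2 and Lemma 2]{IPR}. We may thus take $w_0=w_1=c$ and all other weights zero. Then $\tau(w)\ge c/d^2$, and Lemma~\ref{lem:basic} gives all the claims.

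For large $\delta$, take $Q=5$ and $R=20\lfloor\delta/2000\rfloor$. Then $J\equiv1\bmod5$ and $4K=80R+20\le\delta$. Multiply the mask \eqref{eq:mask} by $(2\delta-1)^{-1/4}$. Extend the PSF of Lemma~\ref{lem:cubic} from $|t|<\delta$ with period $2\delta-1$. This pair satisfies \eqref{eq:norm}.

For $s\in I$, only the entries $p_t$ with $|t|<3K<\delta$ affect $y(s,\ell)$. The periodic extension therefore leaves $\A$ unchanged. It also makes the noiseless $Y_{k,\ell}$ periodic in $\ell$, so $y(s,\ell)$ can be read from the entry $(s-\ell,\ \ell\bmod(2\delta-1))$ of $\mathcal S$. These entries are distinct because $K\le2\delta-1$. Hence we have $y=\A X+E$ with $\|E\|_F\le\|\N\|_F$.

By Lemmas~\ref{lem:diag} and~\ref{lem:cubic} and the scaling of the mask, we may take
\[
w_0=c,\qquad w_j=c\delta\quad(R/4\le j\le R),
\]
and all other weights zero. To bound $\tau(w)$, fix $\theta=\omega/d\notin\mathbb Z$ and put
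\[
\eta^2=R^{-1}\sum_{R/4\le j\le R}|1-\e(j\theta)|^2 .
\]
For $0\le i\le R/4$, average the inequality $|1-\e(i\theta)|\le|1-\e(j\theta)|+|1-\e((i+j)\theta)|$ over $R/4\le j\le R/2$. This gives $|1-\e(i\theta)|\le C\eta$. Every $n\in[d]_0$ is a sum of at most $\lceil4d/R\rceil$ such integers $i$, and some $n$ has $|1-\e(n\theta)|\ge1$. Thus $\eta\ge cR/d$, and $\tau(w)\ge c\delta^4/d^2$. Lemma~\ref{lem:basic} now gives the stated bound.

Finally, suppose that $b$ is known. In Step 3, let $r_n$ be the average over $R/4\le j\le R/2$ of
\[
r_{n,j}=\min\Big(b,\ \Big|\frac{Z_j(n)Z_{2j}(n)}{Z_j(n+j)}\Big|^{1/2}\Big),
\]
where $r_{n,j}=b$ if the denominator vanishes. For $Z=X$ this equals $|x_n|$. Let $\Delta$ be the largest error among the three entries involved. If $\Delta\le a^2/2$, each entry has relative error at most $\Delta/a^2$, so $|r_{n,j}-|x_n||\le Cb\Delta/a^2$. If $\Delta>a^2/2$, the same bound holds because both numbers lie in $[0,b]$. By convexity and \eqref{eq:ls},
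\[
\|\mathbf r-|\x|\|_2^2\le\frac{Cb^2}{a^4R}\sum_{R/4\le j\le R}\|Z_j-X_j\|_2^2\le\frac{Cb^2}{a^4\delta^2}\|\N\|_F^2 .
\]
Since $1/\delta\le d/\delta^2$, inequality \eqref{eq:total} completes the proof.
\end{proof}

\section{An Alternate Mask: Global Illumination for Low-Pass PSFs}\label{sec:low}

For an ideal low-pass PSF we use the long tails instead of subtracting them. They provide many distant diagonals of $\x\x^*$, and this makes the synchronization graph an expander. In this section, $c_q$ and $C_q$ depend only on $q$.

Assume the hypotheses of Theorem~\ref{thm:low}, which imply $q\ge4$. Multiplying $\p$ and $\m$ by the same character of $\mathbb Z_d$ does not change the data. We may therefore assume that the pass band is $[\gamma]_0$. Let $\kappa_i=\e(i(i+L)/(2L))$. This standard chirp is $L$-periodic and satisfies $\kappa_{i+k}\overline{\kappa_i}=\kappa_k\e(ik/L)$. Define
\[
m_{qi}=\kappa_i,\qquad m_{qi+1}=\kappa_i/3\qquad(i\in[L]_0),
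\]
and let the other entries of $\m$ be zero. Take $I=[d]_0$, and put
\[
\mathcal G=\{k\in[L]_0:|1-\e(2k\gamma/L)|\ge1\}.
\]

\begin{lemma}\label{lem:low}
The operator $\A$ has lower weights given by $w_0=c_qd$, by $w_{qk}=w_{qk+1}=c_q/d$ for $k\in\mathcal G$, and by $w_j=0$ otherwise.
\end{lemma}

\begin{proof}
The two-dimensional discrete Fourier transform of \eqref{eq:lift} is
\[
W(\beta,\omega)=\sum_j\widehat{P_j}[\beta+\omega]\,\widehat{M_j}[\beta]\,\widehat{H_j}[\omega],\qquad\sum_{\beta,\omega}|W(\beta,\omega)|^2=d^2\|\A H\|_F^2 .
\]
Fix $\omega$ and $k\in[L]_0$, put $B=qk$, and let $\beta\equiv k\bmod L$. Then $\widehat{M_j}[\beta]$ vanishes except for
\[
\widehat{M_B}[\beta]=L\kappa_k\big(1+\tfrac19\e(-\beta/d)\big),\quad\widehat{M_{B+1}}[\beta]=\tfrac13L\kappa_k,\quad\widehat{M_{B-1}}[\beta]=\tfrac13L\kappa_k\e(-\beta/d).
\]
Write $\alpha=\beta+\omega$ and $F(\alpha)=W(\beta,\omega)/(L\kappa_k)$. Thus $\alpha$ runs over one residue class modulo $L$, and $\|F\|_2$ denotes the norm over its $q$ values modulo $d$. Set
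\[
z=\e(-\alpha/d),\quad\zeta=\e(-\gamma/d),\quad\lambda=\e(\omega/d),\quad\psi=z^B,\quad\varphi=\zeta^B .
\]
Note that $\psi$ is constant on the residue class.

For $-\gamma\le\alpha<\gamma$, the number $d\widehat{P_j}[\alpha]$ is the sum of $\e(-j\xi/d)$ over the integers $\xi$ with $\xi,\xi-\alpha\in[\gamma]_0$. There is no wraparound, since $2\gamma\le d$. With $d_j=d(1-\e(-j/d))$, this gives
\[
\widehat{P_0}[\alpha]=\frac{\gamma-|\alpha|}d,\qquad d_j\widehat{P_j}[\alpha]=\begin{cases}z^j-\zeta^j,&0\le\alpha<\gamma,\\1-(\zeta z)^j,&-\gamma\le\alpha<0.\end{cases}
\]
Put $h_+=\widehat{H_{B+1}}[\omega]/(3d_{B+1})$ and $h_-=\lambda\widehat{H_{B-1}}[\omega]/(3d_{B-1})$.

\textit{The case $k\in\mathcal G$.} Here $k\neq0$ and $|1-\varphi^2|\ge1$. Put $h_0=\widehat{H_B}[\omega]/d_B$. On the ranges $0\le\alpha<\gamma$ and $-\gamma\le\alpha<0$, respectively,
\begin{align}
F&=h_0(\psi-\varphi)(1+\lambda z/9)+h_+(\psi z-\varphi\zeta)+h_-(\psi-\varphi\bar\zeta z),\label{eq:F1}\\
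F&=h_0(1-\varphi\psi)(1+\lambda z/9)+h_+(1-\varphi\psi\zeta z)+h_-(z-\varphi\psi\bar\zeta).\label{eq:F2}
\end{align}
Both expressions are affine in $z$. Let $\mathbf f_0\in\mathbb C^2$ list their constant coefficients, and let $\mathbf f_1$ list their linear coefficients. Since $\gamma\ge2L$, each range contains two members of the residue class whose values of $z$ have ratio $\e(1/q)$. Hence $\|\mathbf f_0\|_2+\|\mathbf f_1\|_2\le C_q\|F\|_2$.

With $\mathbf h=(h_+,h_-)^T$ and $\mathbf v=(\psi-\varphi,\,1-\varphi\psi)^T$, we have $\mathbf f_0=h_0\mathbf v+G_0\mathbf h$ and $\mathbf f_1=\frac\lambda9h_0\mathbf v+G_1\mathbf h$, where
\[
G_0=\begin{pmatrix}-\varphi\zeta&\psi\\1&-\varphi\psi\bar\zeta\end{pmatrix},\qquad G_1=\begin{pmatrix}\psi&-\varphi\bar\zeta\\-\varphi\psi\zeta&1\end{pmatrix}.
\]
Both matrices have norm at most $2$, and $|\det G_1|=|1-\varphi^2|\ge1$. Therefore
\[
\|\mathbf f_1-\tfrac\lambda9\mathbf f_0\|_2\ge\big(\tfrac12-\tfrac29\big)\|\mathbf h\|_2 .
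\]
Also $\varphi v_1+v_2=1-\varphi^2$, so $\|\mathbf v\|_2\ge1/\sqrt2$. It follows that $|h_0|+\|\mathbf h\|_2\le C_q\|F\|_2$. As $|d_j|\le2qL$, we conclude that
\begin{equation}\label{eq:far}
|\widehat{H_B}[\omega]|^2+|\widehat{H_{B+1}}[\omega]|^2\le C_q\sum_{\beta\equiv k}|W(\beta,\omega)|^2 .
\end{equation}

\textit{The case $k=0$.} Now $\psi=\varphi=1$. The terms of \eqref{eq:F1} and \eqref{eq:F2} involving $h_\pm$ become $h(z-\zeta)$ and $h(1-\zeta z)$, where $h=h_+-\bar\zeta h_-$. On both ranges, therefore,
\[
F(\alpha)=\widehat{H_0}[\omega]\,\frac{\gamma-|\alpha|}d\Big(1+\frac{\lambda z}9\Big)+2\mathrm ih\,\e\Big(-\frac{\alpha+\gamma}{2d}\Big)\sin\frac{\pi(\gamma-|\alpha|)}d .
\]
The two members of the residue class in $[-L,L)$ give a $2\times2$ system for $\widehat{H_0}[\omega]$ and $h$. Its entries have moduli in $[c_q,2]$, because $1/q\le(\gamma-|\alpha|)/d\le1/2$. Up to an additive constant, the ratio of the two entries in a row has argument
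\[
\pi\alpha/d+\arg\big(1+\lambda\e(-\alpha/d)/9\big).
\]
The derivative in $\alpha$ of the second term has modulus at most $\pi/(4d)$. The arguments for the two rows thus differ by an amount in $[\frac{3\pi}{4q},\frac{5\pi}{4q}]$. Hence the determinant has modulus at least $c_q$, and
\begin{equation}\label{eq:near}
L^2|\widehat{H_0}[\omega]|^2\le C_q\sum_{\beta\equiv0}|W(\beta,\omega)|^2 .
\end{equation}
To finish, sum \eqref{eq:far} over $k\in\mathcal G$, add \eqref{eq:near}, and sum over $\omega$, using $\sum_\omega|\widehat{H_j}[\omega]|^2=d\|H_j\|_2^2$.
\end{proof}

\begin{proof}[The Proof of Theorem~\ref{thm:low}]
By Lemmas~\ref{lem:basic} and~\ref{lem:low}, it suffices to show that $\tau(w)\ge c_q$. We have
\[
\mathbf 1_{\mathcal G}(k)\ge\tfrac13-\tfrac23\cos(4\pi k\gamma/L).
\]
Since $L\nmid2\gamma$, summing over $k$ gives $|\mathcal G|\ge L/3$. If $L\nmid\omega$, orthogonality of characters gives
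\[
\sum_{k\in\mathcal G}|1-\e(qk\omega/d)|^2\ge\frac{2L}3+\frac43\sum_{k\in[L]_0}\cos\frac{4\pi k\gamma}L\cos\frac{2\pi k\omega}L\ge\frac{2L}3 .
\]
If $L\mid\omega$ and $1\le\omega<d$, then $|1-\e((qk+1)\omega/d)|\ge4/q$ for every $k$. In both cases $\sum_jw_j|1-\e(j\omega/d)|^2\ge c_qL/d=c_q/q$.
\end{proof}

The proof of Lemma~\ref{lem:low} also shows that Step 1 of Algorithm~\ref{alg:basic} splits into $dL$ systems of size $q\times3$. It costs $O(d^2\log d)$ operations, which is nearly linear in the size of the data.

\section{Lower Bounds for All Masks and Algorithms}\label{sec:lower}

We compare two samples that differ by a small twist in phase. Giving both the same random phases removes every feature of the measurement vectors except their magnitudes.

\begin{lemma}\label{lem:lower}
Suppose that the measurements $y_i(\x)=|\sum_nv_{i,n}x_n|^2$ admit the constant $\Lambda$. Put $\Gamma_j=d^{-1}\sum_{i,n}|v_{i,n}v_{i,n+j}|^2$. Then for all $\mathbf f\in[a,b]^d$ and $\boldsymbol\theta\in\mathbb R^d$,
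\[
\min_{\nu\in\mathbb R}\sum_nf_n^2(\theta_n-\nu)^2\le\Lambda^2\sum_j\Gamma_j\sum_nf_n^2f_{n+j}^2(\theta_{n+j}-\theta_n)^2 .
\]
\end{lemma}

\begin{proof}
Let $\x,\x'\in\Cab$. On the input $y(\x')$, the decoder must return $\x'$ up to a global phase. Viewing this input as noisy data for $\x$ gives $\dist(\x,\x')\le\Lambda\|y(\x)-y(\x')\|_2$.

Let $f_n'=f_ne^{\mathrm i\eta\theta_n}$. Take $\x=\boldsymbol\xi\circ S_h\mathbf f$ and $\x'=\boldsymbol\xi\circ S_h\mathbf f'$, where the $\xi_n$ are uniform on the unit circle, $h$ is uniform on $[d]_0$, and all are independent. Then $\dist(\x,\x')=\dist(\mathbf f,\mathbf f')$. The diagonal terms cancel in $y_i(\x)-y_i(\x')$, and the variables $\xi_{n+j}\overline{\xi_n}$ with $j\ne0$ are orthonormal. Hence
\[
\mathbb E\|y(\x)-y(\x')\|_2^2=\sum_j\Gamma_j\sum_nf_n^2f_{n+j}^2|1-e^{\mathrm i\eta(\theta_{n+j}-\theta_n)}|^2 .
\]
On the other hand,
\[
\dist(\mathbf f,\mathbf f')^2=2\sum_nf_n^2-2\Big|\sum_nf_n^2e^{\mathrm i\eta\theta_n}\Big|=\eta^2\min_\nu\sum_nf_n^2(\theta_n-\nu)^2+O(\eta^3).
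\]
Divide by $\eta^2$ and let $\eta\to0$.
\end{proof}

\begin{proof}[The Proof of Theorem~\ref{thm:lower}]
Here $v_{i,n}=p_{\ell_i-n}m^{(i)}_n$, so $\Gamma_j\le(D/d)\rho_j$.

For part 1, take $f_n=a$ and $\theta_n=\cos(2\pi\omega n/d)$, where $\omega$ attains $\tau(\rho)$. Lemma~\ref{lem:lower} gives $1\le\Lambda^2a^2(D/d)\tau(\rho)$. For the low-pass PSF, the choice $\omega=1$ shows that
\[
\tau(\rho)\le2\big(|\widehat{P_0}[0]|^2-|\widehat{P_0}[1]|^2\big)=2\,\frac{\gamma^2-(\gamma-1)^2}{d^2}\le\frac2d .
\]

For parts 2 and 3, where $d\ge16$, we follow \cite{IMP} in separating two bright regions by dim ones. Let $f_n=b$ if $|n|\le d/16$ or $|n|\ge7d/16$, and let $f_n=a$ otherwise. Let $\theta_n$ be $0$ for $|n|\le d/8$, be $1$ for $|n|\ge3d/8$, and be linear in $|n|$ in between. The left side in Lemma~\ref{lem:lower} is at least $cb^2d$. We always have $|\theta_{n+j}-\theta_n|\le4|j|/d$. For $|j|\le d/16$, this difference vanishes unless $f_n=f_{n+j}=a$. Therefore
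\begin{equation}\label{eq:lowerb}
b^2d^2\le C\Lambda^2\Big(a^4\sum_jj^2\Gamma_j+b^4\sum_{|j|>d/16}j^2\Gamma_j\Big).
\end{equation}

In part 2, take $R$ as in the proof of Theorem~\ref{thm:any}. Then $2R\le d/16$, so $\rho_j'=0$ for $|j|>d/16$. Lemma~\ref{lem:gap} gives $b^4\sum_{|j|>d/16}j^2\rho_j\le a^4\rho_1$. The bracket in \eqref{eq:lowerb} is thus at most $2a^4(D/d)\sum_jj^2\rho_j$. The claim follows because
\[
\tau(\rho)=\sum_j\rho_j|1-\e(j/d)|^2\ge16d^{-2}\sum_jj^2\rho_j .
\]

In part 3, \eqref{eq:norm} gives $\Gamma_j\le\delta$ for $|j|<\delta$ and $\Gamma_j=0$ otherwise. The bracket in \eqref{eq:lowerb} is then at most $a^4\delta^4$.
\end{proof}

\section{Conclusions and Future Work}

We have determined, up to constants, the best noise amplification of NFP on nonvanishing samples in three settings: a prescribed concentrated PSF, a freely chosen PSF, and an ideal low-pass PSF. In each case it is attained by an explicit mask and an efficient algorithm. Two questions remain open. The first is how far the width $\sqrt\delta$ in Theorem~\ref{thm:any} can be increased. The second is whether a version of Theorem~\ref{thm:low}, which uses a designed mask and all $d$ shifts, holds for the random speckle masks and small numbers of shifts used in \cite{Zhang,IPR}.

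\appendix
\section{Technical Lemmas}\label{sec:app}

We use three classical facts. A quadratic Gauss sum to an odd modulus $J$, with invertible leading coefficient, has modulus $\sqrt J$. The sum $\sum_{n\bmod Q}\chi(n)\e(in/Q)$ has modulus $\sqrt Q$ if $Q\nmid i$. Finally, Weil's bound \cite{Weil} states that
\[
\Big|\sum_{n\bmod Q}\chi(h(n))\,\e(f(n)/Q)\Big|\le(\deg f+\deg h-1)\sqrt Q
\]
for polynomials over $\mathbb F_Q$ with $1\le\deg f<Q$ and $h$ nonzero and squarefree. The case $h=1$ is allowed. Weil's estimates were used to control the ambiguity function of another sequence built from $\chi$ in \cite{BBW}.

\begin{proof}[The Proof of Lemma~\ref{lem:sums}]
After multiplication by $81Q$, the average in the lemma becomes
\[
\sum_{n\bmod Q}\big(64+8\chi(n)+8\chi(n+j)+\chi(n(n+j))\big)\,\e\Big(\frac{(n+j)^3-n^3-in}Q\Big).
\]
If $Q\nmid j$, the phase is quadratic, and the sum has modulus at least $(64-16-16-3)\sqrt Q$. If $Q\mid j$ and $Q\nmid i$, the modulus is at least $16\sqrt Q-1$. If $Q$ divides both $i$ and $j$, the sum is $65Q-1$. In every case the modulus is at least $15\sqrt Q$, and $15/81>1/6$.

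For the second claim, expand $\mu_n=\sum_{i\in[K]_0}\beta_i\e(in/K)$. By Weil's bound, the coefficients of $g$ in the characters modulo $Q$ have modulus at most $\frac{16+3}9Q^{-1/2}$. Those of $\e(n^2/J)$ have modulus $J^{-1/2}$. Since $Q$ and $J$ are coprime, $|\beta_i|\le3K^{-1/2}$. Let $D_K(\theta)=\sum_{n=0}^{K-1}\e(-n\theta)$. Then $|D_{3K}|\le3|D_K|$ and $\sum_{i\in[K]_0}|D_K(\theta-i/K)|^2=K^2$. For $\theta=\omega/d$, it follows that
\[
|\widehat\m[\omega]|\le\frac3{\sqrt K}\cdot\frac1K\sum_{i\in[K]_0}|D_K(\theta-i/K)D_{3K}(\theta-i/K)|\le9\sqrt K.\qedhere
\]
\end{proof}

The last proof uses two estimates of van der Corput \cite[Lemmas 4.2 and 4.8]{Titchmarsh}. Let $f$ be real with $f'$ monotone on an interval. If $|f'|\ge1/10$ there, the integral of $\e(f)$ over the interval is $O(1)$. If $|f'|\le3/5$ there, the sum of $\e(f(n))$ over its integers differs from the integral by $O(1)$. Both implied constants are absolute.

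\begin{proof}[The Proof of Lemma~\ref{lem:cubic}]
Let $R/4\le j\le R$. One of the points $\theta+i/5$ lies within $1/10$ of an integer. It therefore suffices to prove that $|\widehat{P_j}(\theta)|^2\ge R/2$ for $|\theta|\le1/10$. We have
\[
|\widehat{P_j}(\theta)|=\Big|\sum_{t=j-R}^R\e(f(t))\Big|,\qquad f(t)=-\frac j{2R^2}(t-j/2)^2-\theta t .
\]
At the endpoints, $f'=\pm j(R-j/2)/R^2-\theta$, and $7/32\le j(R-j/2)/R^2\le1/2$. Thus $|f'|\le3/5$ on $[j-R,R]$, and $|f'|\ge1/10$ outside this interval. The sum consequently differs by $O(1)$ from the Fresnel integral $\int_{\mathbb R}\e(f(t))\,dt$. That integral has modulus $R/\sqrt j\ge\sqrt R$, which proves the claim for large $R$.

For $j=0$, let $\Sigma_i$ be the sum of $\e(-t\theta)$ over $|t|\le R$ with $t\equiv i\bmod5$. By Parseval's identity, the average in the lemma is $\sum_{i\in[5]_0}|\Sigma_i|^2$. Since $5\mid R$, we have $\Sigma_0-\e(\theta)\Sigma_1=\e(-R\theta)$. Hence $|\Sigma_0|^2+|\Sigma_1|^2\ge1/2$.
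\end{proof}

\end{document}
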